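# The price of time invariance when convexity holds only on the feasible set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frequency-domain synthesis represents an optimization algorithm by a transfer function, so the limits it finds are limits of time-invariant algorithms. For strongly convex problems with linear equality constraints, time-invariant algorithms attain the optimal order of complexity. We show that this fails when strong convexity is assumed only on the feasible set. The best time-invariant algorithm then needs $\Theta(\sqrt{\kappa_f\kappa_E}\log\kappa_f)$ matrix multiplications per digit of accuracy, where $\kappa_f$ and $\kappa_E$ are the condition numbers of the objective and the constraint. We find the leading constant when $\kappa_E$ is subpolynomial in $\kappa_f$, and to within a factor of two in general. The logarithm disappears for quadratics. For general objectives, a periodic algorithm reduces it to $(\log\log\kappa_f)^2$ and thus beats every time-invariant design by an unbounded factor.

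## 1 Introduction

A first-order method with constant coefficients is a linear system in feedback with a gradient. Requirements on the method become interpolation conditions on its transfer function, which yield both algorithms and lower bounds [3, 4]. Such lower bounds concern only time-invariant methods, although in the classical cases they hold for time-varying methods too.

Ozaslan, Georgiou, and Jovanović [1], see also [2], apply this approach to

$$
\text{minimize } f(x)\quad\text{subject to } Ex=q. \tag{1}
$$

They split the algorithm into a subsystem on the null space of $E$, with a pole at $z=1$, and a subsystem on the range of $E^\top$, with a blocking zero there. They assume that $f$ is strongly convex in both sets of directions. Yet only the subsystem with the pole has anything to minimize, and the values of $f$ off the feasible set do not affect (1).

We therefore ask what this class of algorithms can achieve if $\nabla f$ is $L$-Lipschitz and $f$ is $m$-strongly convex **only on the feasible set**. For quadratics, this is the usual assumption that the Hessian is positive definite on the null space [6]. Write $\kappa_f=L/m$, and let $\kappa_E$ be the ratio of the extreme nonzero eigenvalues of $W=E^\top E$.

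**Existing algorithms:** For globally strongly convex $f$, the Interpolated Gradient Method (I-GM) of [1] needs $O(\max(\kappa_f,\kappa_E/\ell))$ iterations per digit, with $O(\ell)$ products by $W$ in each. Salim et al. [7] give a time-invariant method with $O(\sqrt{\kappa_f\kappa_E})$ products per digit and, following [8], a matching lower bound for all span methods. Recent accelerated methods [9, 10] also assume global convexity. Without it, one can use approximate projections [11], at the cost of logarithmic factors.

Arjevani and Shamir [12] showed that stationary methods cannot accelerate when no strong convexity parameter is available. With known parameters, Wu et al. [4] asked whether periodic scheduling, which can enlarge gain margins [5], also speeds up optimization. They showed that for unconstrained quadratics it cannot.

**Our contribution** is the fundamental limit of time-invariant algorithms under the weaker assumption, and a proof that periodic algorithms go below it. The numbers of products per digit are as follows.

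| Objectives | Algorithms | Products per digit | Source |
|---|---|---|---|
| globally strongly convex | time-invariant | $\Theta(\sqrt{\kappa_f\kappa_E})$ | [7] |
| strongly convex on the feasible set | time-invariant | $\Theta(\sqrt{\kappa_f\kappa_E}\log\kappa_f)$ | Theorem 1 |
| the same, quadratic | time-invariant | $O(\sqrt{\kappa_f\kappa_E})$ | Theorem 2 |
| strongly convex on the feasible set | periodic | $O(\sqrt{\kappa_f\kappa_E}(\log\log\kappa_f)^2)$ | Theorem 3 |

The main step is the lower bound in Theorem 1. It allows any finite memory, and its order is already forced by problems in three variables.

## 2 Fundamental limit and algorithm synthesis

We first fix the specifications (Sec. 2.1) and derive necessary conditions on the transfer function (Sec. 2.2). These conditions force the range subsystem to have small gain. The matrix budget turns this small gain into a delay in the null-space subsystem (Sec. 2.3), and the delay limits the rate (Sec. 2.4). We then synthesize a matching algorithm (Sec. 2.5) and give two ways around the limit (Sec. 2.6).

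As in [1], we take $q=0$; Section 2.5 treats general $q$. Let $P$ be the orthogonal projector onto $\ker E$, let $P^\perp=I-P$, and let $g$ be the restriction of $f$ to $\ker E$. We abbreviate $\kappa=\kappa_f$. Logarithms are natural.

### 2.1 Design specifications

**Admissible problems:** The variable lies in a real Hilbert space, $\nabla f$ is $L$-Lipschitz, and $g$ is $m$-strongly convex. The spectrum of $W$ lies in $\{0\}\cup[\underline\sigma,\bar\sigma]$, with $\kappa_E=\bar\sigma/\underline\sigma\ge2$. We allow $W$ to be zero or invertible, since appending decoupled coordinates removes these cases.

**Linearity and explicitness:** A time-invariant algorithm has the form

$$
x^k=\sum_{j=1}^k h_j(W)\,v^{k-j},\qquad v^k=\nabla f(x^k)+d^k, \tag{2}
$$

where the $h_j$ are real polynomials and $h(z,\sigma)=\sum_{j\ge1}h_j(\sigma)z^{-j}$ is rational in $z$ for each $\sigma$. The algorithm may depend on $m,L,\underline\sigma,\bar\sigma$. In normal operation the perturbation $d$ is zero.

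**Matrix budget:** We require $\deg h_j\le\ell j$ for an integer $\ell\ge1$. This holds if each iteration makes at most $\ell$ products by $W$.

**Linear convergence:** The algorithm has rate $\rho<1$ if $\limsup_k\|x^k-x^\star\|^{1/k}\le\rho$ for every admissible problem and every finitely supported $d$. This expresses the $\rho$-stability requirement of [1]: convergence from every state that the gradient input can reach.

Let $N^\star$ be the infimum of $\ell/\log(1/\rho)$ over all such algorithms. It measures the products needed to reduce the error by a factor $\mathrm e$. Define

$$
\omega=\log\frac{\sqrt{\kappa_E}+1}{\sqrt{\kappa_E}-1},\qquad N_0=\frac{\sqrt{\kappa_f}\,\log\kappa_f}{2\omega}.
$$

We have $2\le\omega\sqrt{\kappa_E}\le 2.5$, and $N_0\approx\frac14\sqrt{\kappa_f\kappa_E}\log\kappa_f$ for large $\kappa_E$.

**Theorem 1.** *As $\kappa_f\to\infty$:*

*(a) $(\tfrac12-o(1))N_0\le N^\star\le(1+o(1))N_0$, uniformly in $\kappa_E\ge2$. The lower bound uses only problems of dimension at most three.*

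*(b) If $\log\kappa_E=o(\log\kappa_f)$, then $N^\star=(1+o(1))N_0$.*

### 2.2 Analytical characterization of design specifications

Assume $\kappa\ge8$, fix an algorithm with rate $\mathrm e^{-\Gamma}$, and put $H(p,\sigma)=h(\mathrm e^p,\sigma)$. We test the algorithm by building objectives around prescribed trajectories, as Goujaud, Taylor, and Dieuleveut [13] do with cycles of the heavy-ball method.

**Lemma 1.** *Let the space be a finite orthogonal sum of copies of $\mathbb R$ and $\mathbb C\simeq\mathbb R^2$, with $W=\sigma_i$ on the $i$th copy. Suppose that a sequence $\xi^k$ satisfies*

$$
\xi_i^k=A_iz_i^k,\qquad \nabla_if(\xi^k)=B_iz_i^k,\qquad z_i\ne0.
$$

*Suppose also that, for each $i$, either $A_i=h(z_i,\sigma_i)B_i$, or $z_i$ is a pole and $B_i=0$. Then, for some finitely supported $d$, we have $x^k=\xi^k$ for all large $k$.*

*Proof.* Write $h(\cdot,\sigma_i)=\mathsf n_i/\mathsf d_i$, with coprime real polynomials in $z^{-1}$. Choose $c_i$ such that $(A_i,B_i)=c_i(\mathsf n_i(z_i),\mathsf d_i(z_i))$. The input $v_i$ with transform $c_i\mathsf d_i(z)z/(z-z_i)$ produces the output $x_i$ with transform $c_i\mathsf n_i(z)z/(z-z_i)$. For large $k$, these sequences equal $B_iz_i^k$ and $A_iz_i^k$. Set $d^k=v^k-\nabla f(x^k)$. ∎

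Every such sequence for an admissible problem must therefore converge to $x^\star$ at rate $\mathrm e^{-\Gamma}$. Below, $y$ is a null-space coordinate and $w$ is a range coordinate with eigenvalue $\sigma\in[\underline\sigma,\bar\sigma]$.

**Optimality as interpolation:** We recover the conditions of [1],

$$
H(0,0)=\infty,\qquad H(0,\sigma)=0.
$$

If $A=H(0,0)$ were finite, the constant sequence $y=A$ would contradict convergence for $f=\frac m2(y-A)^2+y$. If $H(0,\sigma)\ne0$, the constant sequence $w=1$ would do so for $f=w/H(0,\sigma)$.

**Curvature as excluded values:** Apply Lemma 1 to $f=\frac\lambda2|y|^2$ with $\lambda\in[m,L]$. It shows that $1/H(p,0)\notin[m,L]$ for $\operatorname{Re}p>-\Gamma$. Hence

$$
S(p)=\sqrt{\frac{1-LH(p,0)}{1-mH(p,0)}}
$$

is holomorphic with positive real part on this half-plane, and $S(0)=\sqrt\kappa$. Harnack's inequality gives $S(\pm\Gamma/2)\ge\sqrt\kappa/2$. Since $m-1/H(p,0)=(L-m)/(S(p)^2-1)$, we obtain

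$$
0<m-\frac1{H(\pm\Gamma/2,0)}\le8m. \tag{3}
$$

The functions $f=\frac\mu2|w|^2$ with $|\mu|\le L$ are also admissible. Thus, on the same half-plane, $LH(p,\sigma)$ has no poles and omits all real values of modulus at least one. We may write

$$
LH(p,\sigma)=\frac{4\phi}{1+\phi^2},\qquad |\phi|<1, \tag{4}
$$

where $\phi=\phi(p,\sigma)$ is holomorphic in $p$ and vanishes at $p=0$. For real $p$, it is real and $|\phi|<1/2$.

**Nonconvexity as friction:** Suppose that $f$ has ripples which vanish on the feasible set. As $y$ moves, the ripples make the gradient oscillate, and the range subsystem responds by leaving the feasible set. The work done in this response acts on $y$ as friction of either sign. A fast algorithm tolerates very little of it.

**Lemma 2.** *There is an absolute constant $C_1$ such that, with $\eta=C_1/(\kappa\Gamma)$,*

$$
\Big|\operatorname{Re}\frac{\phi(p,\sigma)}p\Big|\le\eta\qquad\text{for }\operatorname{Re}p\ge\Gamma/2,\quad \sigma\in[\underline\sigma,\bar\sigma].
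$$

*Proof.* Fix $\sigma$ and a point $p$ with $\operatorname{Re}p=\pm\Gamma/2$. Write $\phi=\phi(p,\sigma)$ and set

$$
\nu=\frac{\operatorname{Im}p}{\operatorname{Re}p},\qquad r=\frac1{|1+i\nu|},\qquad M=\frac1{\sqrt{1-|\phi|^2}},\qquad \mu=\frac L2\operatorname{Re}\phi.
$$

Fix once and for all a smooth real function $\Theta$ on $\mathbb C$ that equals $\operatorname{Re}\xi$ for $|\xi|\le1$ and vanishes for $|\xi|\ge2$. On $\mathbb R\times\mathbb C$, with $W=0\oplus\sigma$, define

$$
f(y,w)=\frac m2y^2+\frac\mu2|w|^2+\frac{\alpha L}4\,r^2y^2\,\Theta(\xi),\qquad \xi=\frac{w}{Mr\,y^{1+i\nu}}.
$$

The last term is taken to be zero for $y\le0$.

Where $|\xi|\le2$, the first and second derivatives of $\xi$ in $(y,w)$ are $O(1/(ry))$ and $O(1/(ry)^2)$, with absolute constants. This uses $M\ge1$, $r\le1$, and $|2+i\nu|\le2/r$. Hence $r^2y^2\Theta(\xi)$ has an absolutely bounded Hessian on $y>0$, and its value and gradient tend uniformly to zero as $y\downarrow0$. Also $f(y,0)=\frac m2y^2$. So there is an absolute $\alpha_0\in(0,1]$ such that $f$ is admissible, with $x^\star=0$, for all $\alpha\in(0,\alpha_0]$.

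Consider the spiral

$$
y^k=\mathrm e^{k\operatorname{Re}p},\qquad w^k=\alpha Mr\phi\,\mathrm e^{kp}.
$$

On it, $\xi=\alpha\phi$ lies in the open unit disk. Near it, the last term of $f$ therefore equals $\frac{\alpha Lr}{4M}\operatorname{Re}(\bar w\,y^{1+i\nu})$. Differentiation gives

$$
\nabla_wf=\alpha Mr\,\frac L4(1+\phi^2)\,\mathrm e^{kp},\qquad
\partial_yf=\Big(m+\frac{\alpha^2L}4\,(\operatorname{Re}p)\operatorname{Re}\frac\phi p\Big)y^k.
$$

By (4), the $w$-component satisfies the hypothesis of Lemma 1 for every $\alpha$.

Suppose that $(\operatorname{Re}p)\operatorname{Re}(\phi/p)\le-32/(\alpha_0^2\kappa)$. By (3), some $\alpha\in(0,\alpha_0]$ then gives $\partial_yf=y^k/H(\operatorname{Re}p,0)$. Lemma 1 applies, and $y^k\ge\mathrm e^{-k\Gamma/2}$ contradicts the rate.

Thus, with $C_1=64/\alpha_0^2$, we have $\operatorname{Re}(\phi/p)\ge-\eta$ on the line $\operatorname{Re}p=\Gamma/2$, and $\operatorname{Re}(\phi/p)\le\eta$ on the line $\operatorname{Re}p=-\Gamma/2$. The blocking zero makes $\phi/p$ bounded and holomorphic on $\operatorname{Re}p\ge-\Gamma/2$. The maximum principle extends each inequality to the right of its line. ∎

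### 2.3 From matrix budget to delay

Put $a=\ell\omega$, and parametrize the eigenvalues by

$$
\sigma(s)=\frac{\bar\sigma+\underline\sigma}2-\frac{\bar\sigma-\underline\sigma}2\cosh s.
$$

Then $\sigma(i\mathbb R)=[\underline\sigma,\bar\sigma]$ and $\sigma(\omega)=0$. The next lemma is a Bernstein–Walsh estimate in which polynomial degree is traded for delay.

**Lemma 3.** *If $b\ge\Gamma$, then $|LH(p,0)|\le60\,\eta\,|p|^4/b^3$ for $\operatorname{Re}p\ge a+b$.*

*Proof.* First fix $\sigma\in[\underline\sigma,\bar\sigma]$, and let $\operatorname{Re}p=b$. Lemma 2 and the Schwarz integral formula on a disk of radius $b/2$ bound the derivative of $\phi/p$ by $4\eta/b$. Since $\phi/p$ is real at $p=b$, integration along the line gives $|\phi(p)|\le5\eta|p|^2/b$.

The Schwarz–Pick lemma on $\operatorname{Re}p>0$, with $|\phi(b)|<1/2$, gives

$$
1-|\phi(p)|^2\ge\frac{1-|\phi(b)|}{1+|\phi(b)|}\,\frac{4b^2}{|p+b|^2}\ge\frac{b^2}{3|p|^2}.
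$$

As a function of $z=\mathrm e^p$, $\phi$ vanishes at infinity. Schwarz's lemma therefore gives $|\phi|\le\mathrm e^{-\Gamma}$ for $|z|\ge1$. So $H$ is bounded there, and the coefficients $h_j(\sigma)$ are bounded uniformly in $j$ and $\sigma\in[\underline\sigma,\bar\sigma]$. By (4) and the maximum principle,

$$
|LH(p,\sigma)|\le60\,\eta\,|p|^4/b^3\qquad\text{for }\operatorname{Re}p\ge b. \tag{5}
$$

Now fix $p$ with $\operatorname{Re}p\ge b$, and define

$$
F(s)=\sum_{j\ge1}h_j(\sigma(s))\,\mathrm e^{-j(p+\ell s)}.
$$

Because $\deg h_j\le\ell j$, the function $h_j(\sigma(s))\mathrm e^{-j\ell s}$ is a polynomial in $\mathrm e^{-s}$. On $\operatorname{Re}s\ge0$, it is bounded by $\max_{[\underline\sigma,\bar\sigma]}|h_j|$. The series thus converges uniformly there, and $F$ is bounded and holomorphic.

On the imaginary axis, (5) bounds $|LF(s)/(p+\ell s)^4|$ by $60\eta/b^3$. The same bound holds at $s=\omega$, where $F(\omega)=H(p+a,0)$. ∎

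### 2.4 From delay to convergence rate

We now prove the lower bounds in Theorem 1. Fix $\gamma>0$ and $\epsilon\in(0,1)$. Suppose that, along a sequence with $\kappa\to\infty$, there are algorithms with $\ell/\log(1/\rho)\le2N_0/\gamma$. Each has rate $\mathrm e^{-\Gamma}$, where

$$
\Gamma=\frac{\gamma a}{\sqrt\kappa\log\kappa}.
$$

We must show that $\gamma\le4$ in case (a) and $\gamma\le2$ in case (b). Take $b=\epsilon a$. Then $b\ge\Gamma$ for large $\kappa$, and $\eta b=O(\kappa^{-1/2}\log\kappa)$ uniformly in $\ell$ and $\kappa_E$.

**Delay as loss of gain margin (part (a)):** The function $\psi=(S-1)/(S+1)$ satisfies $|\psi|<1$. It also satisfies $|\psi|\le2|LH(p,0)|$: if $|LH|<1/2$, then $|\psi|\le|S^2-1|\le2|LH|$, and otherwise the claim is trivial.

Consequently, $\psi(p)\,a^4/(p+\Gamma+a)^4$ has modulus at most one for $\operatorname{Re}p>-\Gamma$. By Lemma 3, its modulus is $O(\kappa^{-1/2}\log\kappa)$ on the line $\operatorname{Re}p=a+b$. Hadamard's three-lines theorem at $p=0$ gives

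$$
\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}+4\log\Big(1+\frac\Gamma a\Big)\ \ge\ \frac{\Gamma}{\Gamma+a+b}\Big(\frac12-o(1)\Big)\log\kappa.
$$

Multiplying by $\sqrt\kappa$ and passing to the limit yields $\gamma\le4(1+\epsilon)$. Now let $\epsilon\to0$.

**Delay as slow discovery of coordinates (part (b)):** Here $1/a\le\sqrt{\kappa_E}/2=\kappa^{o(1)}$. Cauchy's estimate on the circle $|z|=\mathrm e^{a+b}$, together with Lemma 3, gives

$$
L|h_j(0)|\le\kappa^{-1/2+o(1)}\mathrm e^{j(1+\epsilon)a}.
$$

Let $D=\lceil(1-\epsilon)\log\kappa/(2a)\rceil$, so that $D=\kappa^{o(1)}$. For large $\kappa$,

$$
L\sum_{j<D}|h_j(0)|\le\kappa^{-\epsilon^2/2+o(1)}\le\epsilon. \tag{6}
$$

We use a version of the Drori–Taylor worst-case function [14], with a margin that absorbs this small early response. Take $W=0$ on a space with orthonormal basis $e_0,e_1,\dots$. Set $\alpha=\sqrt{(1+\epsilon)/\kappa}$ and $t=\sqrt{1-2\alpha}$, and define

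$$
c_n=t^ne_n+\alpha\sum_{i<n}t^ie_i,\qquad
\Psi(\xi)=\max_{0\le n\le\infty}\Big(\langle c_n,\xi\rangle+\frac{\kappa\alpha}2t^{2n}\Big),
$$

where $t^\infty=0$ and $c_\infty=\alpha\sum_it^ie_i$. Let

$$
\mathcal M(x)=\min_\xi\big(\Psi(\xi)+\tfrac12\|x-\xi\|^2\big),\qquad f=\tfrac m2\|\cdot\|^2+(L-m)\mathcal M.
$$

This $f$ is admissible. Recall that $G=\nabla\mathcal M(x)$ if and only if $G\in\partial\Psi(x-G)$.

Since $\langle c_n-c_\infty,c_\infty\rangle=\alpha t^{2n}/2$, all pieces of $\Psi$ tie at $-\kappa c_\infty$. Hence $\nabla\mathcal M(-(\kappa-1)c_\infty)=c_\infty$, and $x^\star=-(\kappa-1)c_\infty$.

Next, suppose that $x_i=0$ for $i>n$ and $|x_n|\le\epsilon t^n$. Let $G$ be the envelope gradient at $x$ computed from pieces $0,\dots,n$ only. It is a convex combination of $c_0,\dots,c_n$. So $\xi=x-G$ vanishes beyond coordinate $n$, and $\xi_n\ge-(1+\epsilon)t^n$. At $\xi$, any later piece minus piece $n$ is at most

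$$
(\alpha-1)t^n\xi_n-\frac{\kappa\alpha}2(1-t^2)t^{2n}\le(1+\epsilon-\kappa\alpha^2)t^{2n}=0.
$$

Therefore $G=\nabla\mathcal M(x)$. In particular, $\nabla f(x)$ vanishes beyond coordinate $n$, and $|\nabla_nf(x)|\le Lt^n$.

Run the algorithm with $d=0$. We claim that $x^k$ satisfies the hypothesis of the last paragraph whenever $nD\le k<(n+1)D$. By induction on $k$, all earlier gradients vanish beyond coordinate $n$. Their $n$th coordinate is zero before time $nD$ and has modulus at most $Lt^n$ afterward. The claim follows from (2) and (6).

Thus $\|x^k-x^\star\|\ge(\kappa-1)\alpha t^{n+1}$, which forces $\Gamma\le\log(1/t)/D$. Since $\log(1/t)\sim\sqrt{(1+\epsilon)/\kappa}$, we get $\gamma\le2\sqrt{1+\epsilon}/(1-\epsilon)$. Let $\epsilon\to0$. ∎

### 2.5 Algorithm synthesis: filtered triple momentum

For $\delta\in(0,1)$, let $n=\lceil\log(2/\delta)/\omega\rceil$. The Chebyshev polynomial $\tau$ defined by $\tau(\sigma(s))=\cosh(ns)/\cosh(n\omega)$ gives an operator $T_\delta=\tau(W)$ with

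$$
PT_\delta=T_\delta P=P,\qquad \|P^\perp T_\delta\|\le\delta.
$$

I-GM creates its blocking zero with a filter of the form

$$
\pi(z,\sigma)=\frac{\tau(\sigma)(z-1)}{z-\tau(\sigma)},
$$

which equals one at $\sigma=0$. We place three such filters in front of the triple momentum method [15]. Two of the zeros offset that method's two poles at and near $z=1$. The third makes the infeasibility proportional to the increments of the gradient.

**Algorithm 1.** Fix $\epsilon\in(0,\frac12]$. Put $\bar L=(1+\epsilon)L$, $\theta=\sqrt{m/\bar L}$, and $\beta=(1-\theta)/(1+\theta)$. Start from $x^0=\zeta^0=0$ and $v_i^{-1}=0$. For $k=0,1,\dots$:

$$
\begin{aligned}
v_0^k&=\nabla f(x^k)+d^k,\\
v_i^k&=T_\delta\big(v_i^{k-1}+v_{i-1}^k-v_{i-1}^{k-1}\big),\qquad i=1,2,3,\\
\zeta^{k+1}&=(1-\theta)\zeta^k+\theta\,(x^k-v_3^k/m),\\
x^{k+1}&=\beta\,(x^k-v_3^k/\bar L)+(1-\beta)\zeta^{k+1}.
\end{aligned}
$$

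**Proposition 1.** *There are $c,C>0$, depending only on $\epsilon$, with the following property. If $\kappa\ge4$, $\delta^3=c\theta$, and $\rho=1-(1-\epsilon)\theta$, then for every admissible problem,*

$$
\|x^k-x^\star\|\le C\kappa\rho^k\Big(\|x^\star\|+\frac{\|\nabla f(0)\|}L+\sup_j\frac{\rho^{-j}\|d^j\|}L\Big).
$$

The proof is in Appendix A. The algorithm makes $\ell=3n=(\frac12\log\kappa+O_\epsilon(1))/\omega$ products per iteration, and $\log(1/\rho)\ge(1-\epsilon)/\sqrt{(1+\epsilon)\kappa}$. Letting $\kappa\to\infty$ and then $\epsilon\to0$ completes the proof of Theorem 1.

When $q\ne0$, evaluate the gradient at $s^k+x^k$, where $s^k$ is a Chebyshev iteration for $Ex=q$ that halves its error at each step. Proposition 1 applies to $f(s^\infty+\cdot)$, with $\|d^k\|\le L\|s^k-s^\infty\|$. The additional $O(\sqrt{\kappa_E})$ products per iteration do not affect the leading term.

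### 2.6 Escaping the logarithm

The lower bound relies on a nonquadratic objective and on constant coefficients. Both are essential.

**Theorem 2.** *On admissible problems with quadratic $f$, there is a time-invariant algorithm with $\ell=O(\sqrt{\kappa_E})$ and rate $1-1/(2\sqrt{\kappa_f})$.*

This order is optimal by [7, 8]. It also shows that a gain-margin analysis, which tests only quadratics, cannot detect the limit in Theorem 1.

**Theorem 3.** *For all sufficiently large $\kappa_f$, there is a linear algorithm with periodic coefficients that converges on every admissible problem, also after finitely many gradient perturbations. Each period halves a bound on the error, using*

$$
O(\sqrt{\kappa_f}\log\log\kappa_f)\ \text{gradients and}\ \ O\big(\sqrt{\kappa_f\kappa_E}\,(\log\log\kappa_f)^2\big)\ \text{products}.
$$

The proofs are in Appendices B and C. By Theorem 1, every time-invariant algorithm needs more products than this periodic one, by a factor $\Omega(\log\kappa_f/(\log\log\kappa_f)^2)$. The question raised in [4] thus has a positive answer for this class of constrained problems.

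We do not claim that the periodic bound is optimal. When $\kappa_E$ grows like a power of $\kappa_f$ or faster, the factor of two in Theorem 1(a) remains open.

## Appendix A: Convergence of filtered triple momentum

We prove Proposition 1 by a small-gain argument. Scale $f$ so that $\bar L=1$ and $m=\theta^2$, and put $\rho_0=1-\theta\ge\frac12$. Let $R$ be the expression in parentheses in the proposition. Constants $C$ depend only on $\epsilon$.

For a sequence $x$, write $|x|=\max_{k\le k_0}\rho^{-k}\|x^k\|$, where $k_0$ is an arbitrary finite horizon. Let $\Delta$ denote the backward difference, with $x^{-1}=x^0$ and $v_0^{-1}=0$. Put $y^k=Px^k-x^\star$ and $w^k=P^\perp x^k$.

**Range subsystem:** Let $\beta_0=\beta\rho_0$ and $\beta_1=(3-\theta)/(1+\theta)$. The last two lines of the algorithm have transfer function $-(\beta_1z-\beta_0)/((z-1)(z-\beta_0))$. Hence, for $\sigma>0$,

$$
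h(z,\sigma)=-\tau^3\cdot\frac{z(\beta_1z-\beta_0)}{(z-\tau)^3}\cdot\Big(1-\frac{1-\beta_0}{z-\beta_0}\Big)\cdot(1-z^{-1}).
$$

Take $c$ small enough that $\delta\le\frac14$. Expanding in geometric series shows that the two middle factors have bounded gain in $|\cdot|$. Here we use $(1-\beta_0)/(\rho-\beta_0)\le\frac52$. Since $\nabla f$ is 1-Lipschitz,

$$
|w|\le C\delta^3|\Delta v_0|\le C\delta^3\big(|\Delta y|+|w|+R\big). \tag{7}
$$

**Null-space subsystem:** We adapt the usual potential for triple momentum [16]. Translate $g$ so that its minimum is $g(0)=0$, and write $\zeta^k$ for $P\zeta^k-x^\star$. The filters act as the identity on $\ker E$. Therefore

$$
Pv_3^k=\nabla g(y^k)+e^k,\qquad |e|\le|w|+R.
$$

Let $\tilde g=g-\frac m2\|\cdot\|^2$. The function $(1-m)\tilde g^*-\frac12\|\cdot\|^2$ is $\epsilon$-strongly convex, because $(1-L)/(L-m)\ge\epsilon$. Its conjugate $\varphi$ is convex and $1/\epsilon$-smooth, with minimum $\varphi(0)=0$. For

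$$
u^k=\nabla g(y^k)-my^k,\qquad s^k=y^k-\nabla g(y^k),
$$

conjugacy gives $u^k=\nabla\varphi(s^k)$. Thus $\frac\epsilon2\|u^k\|^2\le\varphi(s^k)\le\langle u^k,s^k\rangle$. The updates become

$$
\theta\zeta^{k+1}=\rho_0\theta\zeta^k-u^k-e^k,\qquad
u^{k+1}+s^{k+1}=\rho_0^2(s^k-e^k)+2\rho_0\theta\zeta^{k+1}.
$$

Define $U_k^2=\varphi(s^k)+\|\rho_0\theta\zeta^k-u^k\|^2$, so that $U_0\le CR$. Convexity gives

$$
\varphi(s^{k+1})\le\rho_0^2\varphi(s^k)+\langle u^{k+1},s^{k+1}-\rho_0^2s^k\rangle.
$$

Substituting the second update and then the first, we get

$$
\begin{aligned}
U_{k+1}^2&\le\rho_0^2\big(\varphi(s^k)+\|\theta\zeta^{k+1}\|^2\big)-\rho_0^2\langle u^{k+1},e^k\rangle\\
&\le\rho_0^2(U_k+\|e^k\|)^2+\sqrt{2/\epsilon}\;U_{k+1}\|e^k\|.
\end{aligned}
$$

Hence $U_{k+1}\le\rho_0U_k+C\|e^k\|$. Since $\rho-\rho_0=\epsilon\theta$, it follows that $|U|\le C(R+|e|/\theta)$.

Moreover,

$$
y^{k+1}-\rho_0^2y^k=-\beta(u^k+e^k)+\frac{2\theta}{1+\theta}\zeta^{k+1}
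$$

has norm at most $C(U_k+\|e^k\|)$. Using $\rho-\rho_0^2\ge\theta/2$ and $1-\rho_0^2\le2\theta$, we obtain

$$
\theta|y|+|\Delta y|\le C(R+|e|/\theta). \tag{8}
$$

**Closing the loop:** With $\delta^3=c\theta$, inequalities (7) and (8) give $|w|\le Cc(R+|w|)$. For small $c$, this implies $|w|\le R$. Then (8) gives $|y|\le CR/\theta^2$, independently of the horizon. ∎

## Appendix B: Quadratic objectives

We prove Theorem 2. Put $\theta=\kappa^{-1/2}$, $\beta=(1-\theta)/(1+\theta)$, and $\rho=1-\theta/2$. Place six filters in front of Nesterov's method:

$$
h=h_N\pi^6,\qquad h_N(z)=-\frac{(1+\beta)z-\beta}{L(z-1)(z-\beta)}.
$$

The filter accuracy $\delta\le\frac14$ will be a small absolute constant, so $\ell=O(\sqrt{\kappa_E})$.

Split the Hessian into blocks $Q_{ij}$, with index 1 for the range and 2 for the null space. Then $\|Q_{ij}\|\le L$ and $Q_{22}\succeq mI$. Let $\mathcal H_1$ be the range block of $h(z,W)$, and let $G=h_N(I-h_NQ_{22})^{-1}$. All estimates below are for $|z|>\rho$, with absolute constants.

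Since $|z-\beta|\ge(1-\beta)/2$, we have $|z-1|\le3|z-\beta|$. For $\sigma>0$, we also have $|\pi|\le2\delta|z-1|/|z|$. Therefore

$$
L\|\mathcal H_1\|\le C\delta^6|z-1|^4/|z|^5.
$$

For $\lambda\in[m,L]$, put $c=1-\lambda/L\le1-\theta^2$. The denominator of $h_N/(1-\lambda h_N)$ is

$$
z^2-c\big((1+\beta)z-\beta\big).
$$

Its discriminant is nonpositive, so its roots are $t$ and $\bar t$. They satisfy $|t|^2=c\beta\le(1-\theta)^2$ and $|1-t|^2=1-c\le1-|t|^2$. Consequently,

$$
|z-t|\ge\frac{1-|t|}2\ge\frac{|1-t|^2}4,
$$

and hence $|z-1|^2\le2|z-t|^2+8|z-t|\le22|z||z-t|$. The same holds for $\bar t$. So $G$ is holomorphic, and

$$
L\|G\|\le C|z|^3/|z-1|^4.
$$

The transforms of $y=Px-x^\star$ and $w=P^\perp x$ satisfy

$$
\hat y=GQ_{21}\hat w+\hat y_0,\qquad \hat w=\mathcal H_1(Q_{11}\hat w+Q_{12}\hat y)+\hat w_0.
$$

Here $\hat y_0$ and $\hat w_0$ collect the contributions of $d$ and of the step inputs $x^\star$ and $\nabla f(x^\star)$. They are holomorphic in $|z|>\rho$, because $(I-h_NQ_{22})^{-1}$ and $\mathcal H_1$ vanish at $z=1$.

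The loop gain satisfies $\|\mathcal H_1(Q_{11}+Q_{12}GQ_{21})\|\le C\delta^6$, which is less than one for small $\delta$. Thus $\hat w$ and $\hat y$ are holomorphic in $|z|>\rho$, which proves the rate. ∎

## Appendix C: A periodic algorithm

We prove Theorem 3 by using Algorithm 1 as the inner solver of an accelerated proximal method. The outer scheme is that of Monteiro and Svaiter [17]; see also [18]. The inner problems are well conditioned, so they need only coarse filters. Accurate filters are applied only in the outer steps.

Set

$$
K=\log\kappa,\qquad \lambda=L/K^2,\qquad N=\lceil16\sqrt{\lambda/m}\,\rceil,\qquad \delta=\kappa^{-3},\qquad T=T_\delta.
$$

**Algorithm 2 (one period).** The input is $(x,u)$ with $Pu=0$. Initially, both are zero. Write $\mathcal D(\xi)=\nabla f(\xi)-u$, and set $y^0=\zeta^0=Tx$. For $k=0,\dots,N-1$, with $\theta_k=2/(k+2)$:

1. Set $x^k=(1-\theta_k)y^k+\theta_k\zeta^k$ and $u^k=u+(I-T)\mathcal D(x^k)$.
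2. Obtain $\xi^k$ from $J$ steps of Algorithm 1, with $\epsilon=\frac12$, constants $(\lambda,2L)$, and the filter accuracy of Proposition 1, applied to
$$\xi\mapsto f(x^k+\xi)-\langle u^k,\xi\rangle+\tfrac\lambda2\|\xi\|^2.$$
3. Set $y^{k+1}=T(x^k+\xi^k)$ and $\zeta^{k+1}=T\big(\zeta^k-\mathcal D(y^{k+1})/(\lambda\theta_k)\big)$.

Return $\big(y^N,\ u+(I-T)\mathcal D(y^N)\big)$.

We will take $J=O(K\log K)$. Each outer step then costs $O(K\log K)$ gradients and $O(\sqrt{\kappa_E}K\log^2K)$ products, including the three applications of $T$. Since $N=O(\sqrt\kappa/K)$, the counts in the theorem follow.

It remains to show that a period halves

$$
R=\|x-x^\star\|+\|u-P^\perp\nabla f(x)\|/L.
$$

Translate so that $x^\star=0$ and $g(0)=0$, and use a bar for projection by $P$. For every $\xi$,

$$
\|\mathcal D(\xi)\|\le L(R+\|\xi\|),\qquad
\|u+(I-T)\mathcal D(\xi)-P^\perp\nabla f(\xi)\|\le\delta\|\mathcal D(\xi)\|. \tag{9}
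$$

Define $A_0=\|\bar\zeta^0\|$ and, for $k\ge1$,

$$
A_k^2=\frac{(k+1)^2}{2\lambda}g(\bar y^k)+\|\bar\zeta^k\|^2.
$$

We prove by induction that, for large $\kappa$,

$$
A_k\le(1+k/N)R,\qquad \|P^\perp y^k\|,\ \|P^\perp\zeta^k\|\le\sqrt\delta R. \tag{10}
$$

This is clear for $k=0$. For $k\ge1$, (10) and strong convexity imply

$$
\|\bar y^k\|\le\frac{NR}{4(k+1)}. \tag{11}
$$

So $\|x^k\|=O(NR)$, and (9) gives $\|u^k-P^\perp\nabla f(x^k)\|\le L\sqrt\delta R$.

**Inner solve:** Let $x_+$ minimize $g+\frac\lambda2\|\cdot-\bar x^k\|^2$. Then $\|\bar x^k-x_+\|\le\|\bar x^k\|$.

In step 2, replace $x^k$ by $\bar x^k$ and regard the difference as a gradient perturbation, of norm at most $L\sqrt\delta R$. The resulting inner problem is admissible and has minimizer $x_+-\bar x^k$. Its gradient at zero has norm at most $2L(\|\bar x^k-x_+\|+\sqrt\delta R)$.

Apply Proposition 1, setting perturbations after time $J$ to zero. For a suitable $J=O(K\log K)$,

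$$
\|x^k+\xi^k-x_+\|\le\frac{\|\bar x^k-x_+\|}{8K^2}+O(K^2\sqrt\delta R). \tag{12}
$$

In particular, $\|x^k+\xi^k\|=O(NR)$. By step 3 and (9), the range components of $y^{k+1}$ and $\zeta^{k+1}$ are $O(\delta N^2K^2R)=O(\delta\kappa R)$. This proves the second part of (10) at $k+1$.

**Outer step:** Put $v=\nabla g(\bar y^{k+1})$ and $s=\bar x^k-\bar y^{k+1}$. From (12),

$$
\|\bar x^k-x_+\|\le2\|s\|+O(K^2\sqrt\delta R).
$$

The vector $v-\lambda s$ is the gradient of $g+\frac\lambda2\|\cdot-\bar x^k\|^2$ at $\bar y^{k+1}$. Using (12) again,

$$
\|v-\lambda s\|\le2L\|\bar y^{k+1}-x_+\|\le\tfrac\lambda2\|s\|+\lambda\nu,\qquad \nu=O(K^4\sqrt\delta R).
$$

Squaring gives $\langle v,s\rangle\ge\|v\|^2/(2\lambda)-\lambda\nu^2$. Convexity of $g$ gives

$$
g(\bar y^{k+1})\le(1-\theta_k)g(\bar y^k)+\langle v,\theta_k\bar\zeta^k-s\rangle.
$$

Multiply by $2/(\lambda\theta_k^2)$ and use $2(1-\theta_k)/\theta_k^2=k(k+2)/2$. The result is

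$$
\frac{(k+2)^2}{2\lambda}g(\bar y^{k+1})+\Big\|\bar\zeta^k-\frac v{\lambda\theta_k}\Big\|^2\le A_k^2+\frac{2\nu^2}{\theta_k^2}.
$$

The vector inside the norm differs from $\bar\zeta^{k+1}$ by at most $NK^2\sqrt\delta R$. Therefore

$$
A_{k+1}\le A_k+O(NK^4\sqrt\delta R)\le A_k+R/N,
$$

since $N^2K^4\sqrt\delta=O(K^2/\sqrt\kappa)\to0$. This completes the induction.

By (9)–(11), the output has error at most $R/4+o(R)\le R/2$. All query points in the period lie within $\kappa^{O(1)}R$ of $x^\star$, by (10), (11), and Proposition 1. Finally, the update preserves $Pu=0$ even with perturbed gradients, and the argument applies to every such input. Finitely many perturbations therefore do not affect the rate. ∎
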